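# A short proof of the on-line-to-batch guarantee for ensembles of path experts

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main learning guarantee of Cortes, Kuznetsov and Mohri (2014, Theorem 2) for randomized ensembles of path experts. For the average of all the on-line distributions, both of its inequalities follow, with a smaller constant, by bounding one product from above and from below. Neither a regret bound nor Azuma's inequality is used. We also examine the optional step that selects the rounds to be averaged from the data. Both inequalities remain valid for small collections of candidates, and the second holds for all suffixes at once with its original constants. Two examples show that the theorem is false if the collection is unrestricted.

## 1. Introduction

An ensemble for structured prediction can be learned by running exponential weights over path experts and averaging the resulting distributions. Theorem 2 of Cortes et al. (2014) bounds the excess risk of this ensemble, first in terms of the regret and then in terms of the number of paths. Its proof follows the standard route of Cesa-Bianchi et al. (2004). It combines a martingale bound for the learner, Hoeffding's inequality for the best expert, and the regret bound for multiplicative weights. Each of the three has its own exponential-moment proof.

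We replace them with one such argument. The idea is to measure losses relative to the best expert and to treat the draw of the expert and the draw of the example as a single random experiment. Hoeffding's lemma, applied once to that experiment, does the work of all three results.

The original algorithm may also choose the averaged rounds from a collection of candidates. A martingale bound for a fixed set of rounds does not cover this choice, and for arbitrary collections the theorem is false. The table lists what we establish, with (1) and (2) denoting the two inequalities recalled in Section 2.

| Rounds averaged | Inequality (1) | Inequality (2) |
|---|---|---|
| All rounds | true (Theorem 1) | true (Theorem 1) |
| Selected among at most $1/\delta$ sets | true (Proposition 3) | true (Proposition 3) |
| Selected among suffixes | false (Proposition 4) | true (Theorem 2) |
| Selected in an arbitrary collection | false (Proposition 4) | false (Proposition 4) |

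Section 2 describes the scenario and Section 3 contains the short proof. Sections 4 and 5 treat the selection step. Section 6 discusses related work.

## 2. Learning scenario

A path expert uses one of $p$ predictors at each of $l$ positions, so the set $\mathsf H$ of path experts has $N=p^l$ elements. The loss $L$ takes values in $[0,M]$, and the examples $(\mathbf x_t,\mathbf y_t)$, $t\in[1,T]$, are i.i.d. with distribution $\mathcal D$. We assume $N\ge2$ and $\delta\in(0,1)$, the other cases being trivial.

The on-line algorithm, WMWP, starts from the uniform distribution $\mathsf p_1$ on $\mathsf H$ and sets
$$\mathsf p_{t+1}(\mathsf h)\propto \mathsf p_t(\mathsf h)\,\beta^{L(\mathsf h(\mathbf x_t),\mathbf y_t)},\qquad \beta=e^{-\eta/M},\quad \eta>0.$$
Its loss at round $t$ and its regret are
$$L_t=\mathbb E_{\mathsf h\sim\mathsf p_t}[L(\mathsf h(\mathbf x_t),\mathbf y_t)],\qquad R_T=\sum_{t=1}^T L_t-\min_{\mathsf h\in\mathsf H}\sum_{t=1}^T L(\mathsf h(\mathbf x_t),\mathbf y_t).$$

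A non-empty set $I\subseteq[1,T]$ defines a randomized hypothesis $\mathcal H_I$: draw $t$ uniformly from $I$, draw $\mathsf h\sim\mathsf p_t$, and predict $\mathsf h(\mathbf x)$. Its excess risk, a function of the sample, is
$$\mathcal E(I)=\mathbb E[L(\mathcal H_I(\mathbf x),\mathbf y)]-\min_{\mathsf h\in\mathsf H}\mathbb E[L(\mathsf h(\mathbf x),\mathbf y)].$$
Given a fixed collection $\mathcal P$ of such sets containing $[1,T]$, let $\mathcal H_{\rm Rand}=\mathcal H_{\hat I}$, where $\hat I\in\mathcal P$ minimizes
$$\Gamma(I)=\frac1{|I|}\sum_{t\in I}L_t+M\sqrt{\frac{\log(1/\delta)}{|I|}}.$$
Cortes et al. (2014) take $\mathcal H_{\rm Rand}$ to be the plain average $\mathcal H_{[1,T]}$ in their Appendix F, and use the collection of suffixes $[s,T]$ in their experiments. Their theorem asserts that, with probability at least $1-\delta$,
$$\mathcal E(\hat I)\le \frac{R_T}{T}+2M\sqrt{\frac{\log(2/\delta)}{T}},\tag{1}$$
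$$\mathcal E(\hat I)\le 2M\sqrt{\frac{l\log p}{T}}+2M\sqrt{\frac{\log(2/\delta)}{T}},\tag{2}$$
where (2) presupposes that $\beta$ is tuned to $N$ and $T$.

**Notation.** Dividing the loss by $M$, we assume $M=1$. We write $a=\log N=l\log p$ and $b=\log(2/\delta)$. Let $\mathsf h^*$ be a path expert of minimal risk, and define
$$f_t(\mathsf h)=L(\mathsf h(\mathbf x_t),\mathbf y_t)-L(\mathsf h^*(\mathbf x_t),\mathbf y_t),\qquad \Delta(\mathsf h)=\mathbb E[f_t(\mathsf h)],\qquad \Delta_t=\mathbb E_{\mathsf h\sim\mathsf p_t}[\Delta(\mathsf h)].$$
Then $\mathsf p_{t+1}\propto\mathsf p_te^{-\eta f_t}$, and $\mathcal E(I)$ is the average of $\Delta_t$ over $t\in I$. We denote by $\mathbb E_t$ the expectation given the first $t-1$ examples, which determine $\mathsf p_t$ and $\Delta_t$.

## 3. On-line-to-batch conversion

In this section, we prove the guarantee for the plain average. Besides the inequalities of Jensen and Markov, we need only Hoeffding's lemma: for any random variable $X\in[-1,1]$ and any $\lambda>0$,
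$$\mathbb E[e^{-\lambda X}]\le e^{-\lambda\mathbb E[X]+\lambda^2/2}.\tag{3}$$
This holds because the second derivative of $\lambda\mapsto\log\mathbb E[e^{-\lambda X}]$ is the variance of a distribution on $[-1,1]$, and so is at most one.

**Theorem 1.** *For any $\eta>0$, with probability at least $1-\delta$,*
$$\mathcal E([1,T])\le\min\Big\{\frac{R_T}{T},\ \frac{a}{\eta T}+\frac\eta2\Big\}+\sqrt{\frac{2b}{T}}.$$

*Proof.* For $\lambda>0$, consider the product
$$Q(\lambda)=\prod_{t=1}^T\mathbb E_{\mathsf h\sim\mathsf p_t}\big[e^{-\lambda f_t(\mathsf h)}\big].$$
Apply (3) to $f_t(\mathsf h)$ with both $\mathsf h\sim\mathsf p_t$ and the $t$th example random. It shows that the $t$th factor has conditional expectation at most $e^{-\lambda\Delta_t+\lambda^2/2}$. Hence $Q(\lambda)\prod_te^{\lambda\Delta_t-\lambda^2/2}$ has expectation at most one. By Markov's inequality, with probability at least $1-\delta/2$,
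$$\mathcal E([1,T])\le-\frac{\log Q(\lambda)}{\lambda T}+\frac\lambda2+\frac{b}{\lambda T}.\tag{4}$$
Since $f_t(\mathsf h^*)=0$, the $t$th factor of $Q(\eta)$ equals $\mathsf p_t(\mathsf h^*)/\mathsf p_{t+1}(\mathsf h^*)$. The product telescopes, so $Q(\eta)\ge1/N$. Jensen's inequality now gives two lower bounds:
$$Q(\lambda)\ge e^{-\lambda\sum_t\mathbb E_{\mathsf p_t}[f_t]}\ge e^{-\lambda R_T},\qquad Q(\lambda)\ge Q(\eta)^{\lambda/\eta}\ge e^{-\lambda a/\eta}\quad\text{if }\lambda\ge\eta.$$
Use the first in (4) with $\lambda=\sqrt{2b/T}$, and the second with $\lambda=\eta+\sqrt{2b/T}$. The two failure probabilities add up to at most $\delta$. □

Inequality (1) follows for every $\beta$, with $\sqrt2$ in place of $2$. For $\eta=c\sqrt{a/T}$, the second term of the minimum is $(1/c+c/2)\sqrt{a/T}$. Thus (2) follows whenever $|c-2|\le\sqrt2$, a range that includes the customary choices $c=1,\sqrt2,\sqrt8$. Any other tuning that ensures $R_T\le2\sqrt{Ta}$ is covered by the first term. The proof does not use the product structure of $\mathsf H$, so it applies to any fixed acyclic graph of experts, with $N$ its number of paths.

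## 4. Data-dependent on-line-to-batch conversion

In this section, we extend the guarantee to sets of rounds chosen from the sample.

### 4.1. Suffixes

A union bound over suffixes would introduce a term in $\log T$. We avoid it by bounding both the sum of the excess risks, which handles long suffixes, and each late term, which handles short ones. We use the maximal form of Markov's inequality (Ville, 1939): a non-negative supermartingale starting at a value at most one ever exceeds $e^b$ with probability at most $e^{-b}$.

**Theorem 2.** *Let $\eta=2\sqrt{a/T}$. With probability at least $1-\delta$, for all $s\in[1,T]$,*
$$\mathcal E([s,T])\le2\sqrt{a/T}+2\sqrt{b/T}.$$
*In particular, (2) holds for every rule that selects a suffix.*

*Proof.* Let $\lambda=\eta+2\sqrt{b/T}$, $g(\mathsf h)=\max(0,\Delta(\mathsf h)-\lambda/2)$, and $B=\{\mathsf h^*\}\cup\{\mathsf h: g(\mathsf h)>0\}$. For all $\mathsf h\in B$,
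$$\mathbb E[e^{-\lambda f_t(\mathsf h)}]\le1-\lambda g(\mathsf h).\tag{5}$$
Indeed, both sides equal one for $\mathsf h^*$. For the other elements of $B$, the convexity of the exponential on $[-1,1]$ bounds the left-hand side by
$$\cosh\lambda-\Delta(\mathsf h)\sinh\lambda=1-\big(\Delta(\mathsf h)-\tanh\tfrac\lambda2\big)\sinh\lambda,$$
and we have $\tanh\frac\lambda2\le\frac\lambda2$ and $\sinh\lambda\ge\lambda$.

For $\theta\in\{0,1\}$ and $t\in[1,T+1]$, define
$$W_t^\theta=\sum_{\mathsf h\in B}\exp\Big(-\eta\sum_{u<t}\big(f_u(\mathsf h)-\theta g(\mathsf h)\big)\Big).$$
The term of $\mathsf h^*$ shows that $W_t^\theta\ge1$. Let $\mathsf q_t^\theta$ be the distribution on $B$ proportional to the summands, and let $g_t=\mathbb E_{\mathsf q_t^0}[g]$. Since $\mathsf q_t^0$ is $\mathsf p_t$ conditioned on $B$ and $g$ vanishes outside $B$, we have $\Delta_t\le\lambda/2+g_t$.

By Jensen's inequality, (5), and $1-x\le e^{-x}$,
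$$\mathbb E_t\Big[\big(W^\theta_{t+1}/W^\theta_t\big)^{\lambda/\eta}\Big]\le\mathbb E_{\mathsf q_t^\theta}\big[(1-\lambda g)e^{\theta\lambda g}\big]\le e^{-(1-\theta)\lambda g_t}.$$
Thus $(W_t^\theta/N)^{\lambda/\eta}\exp\big((1-\theta)\lambda\sum_{u<t}g_u\big)$ is a non-negative supermartingale starting at a value at most one. With probability at least $1-\delta$, for both values of $\theta$ and all $t$,
$$\frac1\eta\log W_t^\theta+(1-\theta)\sum_{u<t}g_u\le A,\qquad\text{where }A=\frac a\eta+\frac b\lambda.$$
The case $\theta=0$ gives $\sum_{t=1}^Tg_t\le A$. The case $\theta=1$ gives $(t-1)g_t\le A$, because
$$e^{\eta(t-1)g_t}\le\mathbb E_{\mathsf q_t^0}\big[e^{\eta(t-1)g}\big]=W_t^1/W_t^0\le e^{\eta A}.$$
A suffix $[s,T]$ either has at least $T/2$ elements or satisfies $s-1>T/2$. In both cases, the average of the non-negative numbers $g_t$ over it is at most $2A/T$. Therefore
$$\mathcal E([s,T])\le\frac\lambda2+\frac{2a}{\eta T}+\frac{2b}{\lambda T}\le2\sqrt{a/T}+2\sqrt{b/T}.\qquad\square$$

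### 4.2. Small collections

For a small collection, a union bound costs nothing. Only here do we use the Hoeffding–Azuma inequality: if $\xi_t$ is determined by the first $t$ examples and lies in a fixed interval of length $r_t$, then for any $\kappa>0$ the sum $\sum_t(\xi_t-\mathbb E_t[\xi_t])$ exceeds $\kappa\|\mathbf r\|_2$ with probability at most $e^{-2\kappa^2}$ (Hoeffding, 1963; Azuma, 1967).

**Proposition 3.** *If $|\mathcal P|\le1/\delta$, then for any $\eta>0$, with probability at least $1-\delta$,*
$$\mathcal E(\hat I)\le\min\Big\{\frac{R_T}{T},\ \frac{a}{\eta T}+\frac\eta2\Big\}+2\sqrt{\frac{\log(1/\delta)}{T}}.$$

*Proof.* Let $\kappa=\sqrt{\log(1/\delta)}$ and $L_t^*=L(\mathsf h^*(\mathbf x_t),\mathbf y_t)$. For $I\in\mathcal P$, take $\xi_t=L_t^*/T-\mathbf 1_{t\in I}L_t/|I|$. Then $\sum_t\mathbb E_t[\xi_t]=-\mathcal E(I)$ and $\|\mathbf r\|_2\le T^{-1/2}+|I|^{-1/2}$. Outside an event of probability at most $|\mathcal P|\delta^2\le\delta$, every $I\in\mathcal P$ therefore satisfies
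$$\mathcal E(I)\le\Gamma(I)-\frac1T\sum_{t=1}^TL_t^*+\frac\kappa{\sqrt T}.$$
Since $\Gamma(\hat I)\le\Gamma([1,T])$, we obtain $\mathcal E(\hat I)\le F/T+2\kappa/\sqrt T$, where $F=\sum_t\mathbb E_{\mathsf p_t}[f_t]\le R_T$. Finally, (3) gives $1/N\le Q(\eta)\le e^{-\eta F+T\eta^2/2}$, that is, $F\le a/\eta+T\eta/2$. □

## 5. Examples of failure of the selection step

In this section, we show that the restrictions of Section 4 cannot simply be dropped. Noise shared by all the experts has no effect on WMWP, but it can lead $\Gamma$ to select very few rounds. The construction works for any penalty of the form $\kappa/\sqrt{|I|}$ with $\kappa$ constant.

**Proposition 4.** *Fix $\delta,\alpha\in(0,1)$. For each statement below, there is a learning problem with $l=M=1$ and $\eta=c\sqrt{a/T}$, $c\in[1,2]$, in which it holds with probability at least $1-\alpha$:*

*(i) inequality (2) fails when $\mathcal P$ consists of the prefixes $[1,s]$;*

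*(ii) inequality (1) fails when $\mathcal P$ consists of the suffixes $[s,T]$.*

*Proof.* Let $\kappa=\sqrt{\log(1/\delta)}$, let $\sigma_1,\sigma_2,\ldots$ be independent and uniform on $\{0,\frac12\}$, and set
$$G(n)=\frac{\sigma_1+\cdots+\sigma_n}{n}+\frac{\kappa}{\sqrt n}.$$
Almost surely $G(n)\to\frac14$ and, by the law of the iterated logarithm, $G(n)<\frac14$ for some $n$. We can thus fix $K\ge2$ such that, with $\epsilon=1/K$ and probability at least $1-\alpha/2$,
$$\min_{n\le K}G(n)+\epsilon<\inf_{n>K}G(n).$$

Take inputs $\mathbf x=(\sigma,u)$ with independent components, the label $\mathbf y=0$, and the absolute loss on $[0,1]$. Expert $\mathsf h$ predicts $\sigma+\epsilon\,\phi_{\mathsf h}(u)$ for some function $\phi_{\mathsf h}$ with values in $[0,1]$. The term $\sigma$ cancels from $\mathsf p_t$, $R_T$ and $\mathcal E$. For the prefix of length $n$, $\Gamma$ lies in $[G(n),G(n)+\epsilon]$, and the same is true of suffixes if the sample is read backwards. In either case, for every $T\ge K$, we have $|\hat I|\le K$ with probability at least $1-\alpha/2$. We work on this event and let $T\to\infty$.

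(i) Take two experts, with $\phi\equiv0$ and $\phi\equiv1$, and $c=2$. Every prefix contains the first round, so $\mathcal E(\hat I)\ge\Delta_1/K=\epsilon/(2K)$. The right-hand side of (2) tends to zero.

(ii) Take $\eta=K\log16$ and $u$ uniform on $\mathbb F_2^{2T}$. For each $v\in\mathbb F_2^{2T}$, include a *linear* expert with $\phi_v(u)=\langle v,u\rangle\in\{0,1\}$. Add $4^TC$ *constant* experts with $\phi\equiv\frac14$, where $C=\lceil(17/16)^{T/2}\rceil$. The expert $v=0$ is optimal both in risk and on the sample.

With probability at least $1-2^{-T}$, the vectors $u_1,\ldots,u_T$ are linearly independent. Each pattern of values in $\{0,1\}^T$ is then produced by exactly $2^T$ linear experts. Consequently, each round multiplies the total weight of the linear experts by $\frac12(1+\frac1{16})$, and that of the constant experts by $16^{-1/4}=\frac12$. The mass $\pi_t$ of the linear experts under $\mathsf p_t$ thus satisfies
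$$\frac{\pi_t}{1-\pi_t}=\frac{(17/16)^{t-1}}{C}.$$
The average of $\pi_t$ over $[1,T]$ tends to $\frac12$, so
$$\frac{R_T}{T}=\frac\epsilon T\sum_{t=1}^T\Big(\frac{\pi_t}2+\frac{1-\pi_t}4\Big)\longrightarrow\frac{3\epsilon}8.$$
On the last $K$ rounds, however, $\pi_t\to1$ and the expert $v=0$ has mass at most $2^{-T}$. Every other linear expert has excess risk $\epsilon/2$. Hence $\mathcal E(\hat I)\to\epsilon/2$, and (1) fails for large $T$.

It remains to check the tuning. There are fewer than $e^{3T}$ experts, while $\eta^2/4>7$. Replicating all the experts equally changes neither side of (1). The smallest replication with $a\ge\eta^2T/4$ has $a\le\eta^2T/4+\log 2\le\eta^2T$, so $c\in[1,2]$. □

## 6. Discussion of related work

In this section, we indicate the origin of the ideas used above.

The telescoping of normalization factors is the classical analysis of exponential weights (Littlestone & Warmuth, 1994; Freund & Schapire, 1997). Its direct use on i.i.d. data goes back to Barron's chain rule; see Audibert (2009, Theorem 3.1) for a general bound in expectation. Zhang (2005) derives on-line-to-batch bounds from conditional exponential moments, and Kakade & Tewari (2008) work with a single martingale of losses relative to the best hypothesis.

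The argument closest to Theorem 1 is that of Luo & Schapire (2014, Section 3.4). They obtain a high-probability regret bound for randomized Hedge from its potential, with no concentration inequality, but their learning rate for exponential weights depends on $\delta$. In our proof, separating the parameter $\lambda$ of the analysis from the rate $\eta$ of the algorithm removes that dependence. It also lets the same product yield both (1) and (2).

Selecting rounds by minimizing a risk bound is due to Dekel & Singer (2005). The case $\theta=1$ in Theorem 2 is a time-uniform form of the usual PAC-Bayesian bound for Gibbs distributions (Catoni, 2007). The use of the iterated logarithm in Proposition 4 is the familiar optional-stopping effect (Robbins, 1952). We are not aware of earlier statements of Theorem 2 or Proposition 4.
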